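\documentclass[twoside]{article}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\osc}{osc}

\title{Minimax Zeroth Order Optimization with Dueling-Choice Bandits\\ and a Non-smooth Borda Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In optimization with dueling-choice bandits, a function $f$ in a reproducing kernel Hilbert space is maximized using expensive direct queries and cheap comparisons. Xu, Joshi, Singh and Dubrawski proposed to assume only that the suboptimality gaps of the Borda function match those of $f$ up to a factor $L$ and a bias $\zeta$. Existing guarantees need more, namely a smooth Borda function or a link function. We solve the problem under the weak assumption alone. For every kernel, we bound the number of comparisons from above and below by a new quantity, the hitting number, and we show that the information gain cannot play this role. For Mat\'ern-$\nu$ and squared exponential kernels on $[0,1]^d$, we determine the minimax rates in the budget, the two costs, $L$ and $\zeta$, up to logarithmic factors. Comparisons attain the optimal direct-query exponent for every $L$, even if they are intransitive and the Borda function is discontinuous. The distortion multiplies the number of comparisons by $L^{d/\min\{\nu,2\}}$, and their accuracy is limited to order $L\zeta$. The algorithm does not need to know $\zeta$.
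\end{abstract}

\section{Introduction}

An expert can often compare two designs at a small fraction of the cost of testing one. Xu et al.~\cite{xu} modeled this as optimization with \emph{dueling-choice bandits}: the learner maximizes an unknown smooth function $f$, and in each round buys either a noisy value of $f$ or a noisy comparison. The basic questions are whether comparisons can replace direct queries, and how many comparisons one direct query is worth.

The answers depend on how far the expert is trusted, and the model of \cite{xu} asks for unusually little. Let the Borda function $f_r(x)$ be the probability that $x$ beats a random point. In the unbiased case, the only stated requirement is that $\max f_r-f_r(x)$ be within constant factors of $\max f-f(x)$. Such an expert tells excellent designs from mediocre ones, but may rank mediocre designs in the wrong order and may have cyclic preferences.

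The analysis in \cite{xu} uses more than this. It applies kernel confidence bands to $f_r$, so it needs $f_r$ to have bounded kernel norm, whereas the stated requirement does not even make $f_r$ continuous. The difficulty is real. Fast rates for smooth functions come from predicting values at points that were never queried, and here the function we observe has no smoothness to predict from. We show how to use the smoothness of the unobserved function $f$ instead, and we determine what this costs.

\textbf{Related Work.} With direct queries, the optimal error after $m$ queries is about $m^{-\nu/(2\nu+d)}$ for the Mat\'ern-$\nu$ kernel and $m^{-1/2}$ for the squared exponential (SE) kernel \cite{scarlett,srinivas,vakili}. Work on kernelized comparisons after \cite{xu} has mostly assumed a smooth Borda function \cite{mehta} or the logistic link \cite{benyahmed,kayal,pasztor,wxu}. Under the logistic link, Kayal et al.~\cite{kayal} recover the direct-query rates. They also control the cumulative regret of both dueling points, which we do not attempt. Sharma et al.~\cite{sharma} treat Lipschitz utilities with a bi-Lipschitz link. Link models tie every single comparison to the corresponding difference of $f$.

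Our assumption is closer to the gap-adjusted misspecification of Liu et al.~\cite{liu23,liu25}. Their guarantees are for linear bandits with relative error $O(1/\sqrt d)$, and they mention kernelized bandits as a further direction. For additive misspecification, errors can be amplified by the square root of the dimension \cite{du,lattimore}, and Maran and Szepesv\'ari \cite{maran} largely remove this amplification for many kernels. Those bounds do not handle an error that is an arbitrary constant multiple of the gap. Hierarchical methods \cite{bubeck} need regularity only near the optimum, but do not exploit smoothness beyond second order.

Following \cite{kandasamy}, the regret in \cite{xu} is that of the best queried point. Astete-Morales et al.~\cite{astete} observed that this can decay faster than the error of a recommended point. Under convergence assumptions, they obtained the exponent $1/2+2/d$ for an evolution strategy on a quadratic. We are not aware of an earlier minimax rate for this regret in the noisy kernel setting.

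\textbf{Our Contributions.} We give an elimination algorithm, POS-ELIM, which predicts with nonnegative weights only.
\begin{itemize}
\item For every kernel, we bound the number of comparisons from both sides by a \emph{hitting number} (Theorem~\ref{thm:general}). With biased comparisons, the algorithm confines the relevant direct queries to a near-optimal region, without knowing the bias (Theorem~\ref{thm:choice}).
\item For Mat\'ern and SE kernels, we find the minimax rates of the dueling-choice problem up to logarithmic factors (Theorem~\ref{thm:minimax}). This is our main result. It covers both the error of a recommended point and the regret used in \cite{xu}. The method also gives the optimal regret exponent for these kernels under gap-adjusted misspecification of any level $\rho<1$ (Corollary~\ref{cor:cumulative}).
\item We construct a kernel on $[0,1]$ with polylogarithmic information gain for which comparisons achieve no polynomial rate (Theorem~\ref{thm:counter}). So the weak assumption admits no general guarantee of the usual information-gain form.
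\end{itemize}

\section{Background and Problem Setup}

Let $\X\subseteq[0,1]^d$ be compact, and let $f:\X\to\R$ be the target. A direct query at $x$ returns $f(x)$ plus independent $1$-sub-Gaussian noise. We write $\osc_A g=\max_A g-\min_A g$ and $\ip{q}{g}=\sum_y q(y)g(y)$.

\textbf{Comparison Probabilities.} A comparison of $x$ and $x'$ is won by $x$ with an unknown probability $\Pr[x\succ x']=1-\Pr[x'\succ x]$, independently of the past. The Borda function is $f_r(x)=\Pr[x\succ X]$, where $X$ is drawn from a fixed distribution on $\X$, such as the uniform one.

\textbf{Connecting comparisons and direct queries.} We use the two assumptions of \cite{xu}. They involve an arbitrary function $f_c$, which represents the expert's utility. Let $\Delta=\max f-f$, and define $\Delta_c$ and $\Delta_r$ from $f_c$ and $f_r$ in the same way.
\begin{assumption}\label{asm:bias}
$|\Delta_c(x)-\Delta(x)|\le\zeta$ for all $x\in\X$.
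\end{assumption}
\begin{assumption}\label{asm:borda}
$\Delta_c(x)/L_1\le\Delta_r(x)\le L_2\Delta_c(x)$ for all $x\in\X$.
\end{assumption}
The constants $L_1\ge1$ and $L_2$ are known, and we call $L=L_1L_2\ge1$ the \emph{distortion}. Both assumptions are in force throughout. They imply
\begin{equation}\label{eq:sandwich}
\Delta\le L_1\Delta_r+\zeta,\qquad \Delta_r\le L_2(\Delta+\zeta).
\end{equation}

\textbf{Smoothness Assumptions.} Let $\kappa$ be a continuous kernel with $\kappa(x,x)\le1$, and let $\F$ be the unit ball of its reproducing kernel Hilbert space (RKHS). We assume $f\in\F$. Nothing further is assumed about $f_c$ or $f_r$. For the Mat\'ern kernel with smoothness $\nu>0$, put
\[
a=\frac{\nu}{2\nu+d},\qquad s=\min\{\nu,2\}.
\]
We treat the SE kernel as the case $\nu=\infty$, so that $a=1/2$, $s=2$ and $1/\nu=0$.

\textbf{Budgets and Regrets.} A comparison costs $\lambda_c$, a direct query costs $\lambda_l\ge\lambda_c$, and the budget is $\Lambda$. Put $n=\lfloor\Lambda/\lambda_c\rfloor$ and $m=\lfloor\Lambda/\lambda_l\rfloor\le n$. We assume $n\ge4$. We allow $m=0$, in which case negative powers of $m$ are infinite. At the end the algorithm recommends a point $\hat x$. The \emph{optimizer error} and the \emph{simple regret} of \cite{xu} are
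\[
R(\Lambda)=\Delta(\hat x),\qquad S(\Lambda)=\min\{\Delta(x): x\text{ appears in some query}\}.
\]
The confidence parameter is $\delta\in(0,1/3)$. Constants $c,C>0$ depend only on $d$ and $\kappa$, and may change between lines. The notation $\tilde O$ also hides a factor $\log^C(nL/\delta)$.

\section{Algorithm and Analysis}

Section~\ref{sec:gp} recalls what we need about direct queries, and Section~\ref{sec:hitting} introduces the hitting number. Sections~\ref{sec:algo} and~\ref{sec:analysis} describe and analyze the algorithm for comparisons. Section~\ref{sec:choice} adds direct queries and gives the minimax rates. Full proofs are in the appendix.

\subsection{The Back End for Direct Queries}\label{sec:gp}

The maximum information gain of $A\subseteq\X$ is $\Phi_m(A)=\sup\frac12\log\det(I+K)$, where $K$ ranges over kernel matrices of $m$ points of $A$, with repetitions allowed. The next lemma combines \cite[Theorem~1]{vakili} with \cite[Lemmas~5.3 and~5.4]{srinivas} and a union bound.

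\begin{lemma}[\cite{srinivas,vakili}]\label{lem:direct}
Let $A$ be finite. Make $m\ge1$ direct queries, each at a point of $A$ with the largest Gaussian process posterior variance, computed with unit noise variance. With probability at least $1-\delta$, the posterior mean $\hat f$ satisfies
\[
\max_A|\hat f-f|\le e(A,m,\delta):=5\sqrt{(1+\Phi_m(A))\log(2|A|/\delta)/m}.
\]
\end{lemma}
For $m=0$ we set $\hat f=0$ and $e(A,0,\delta)=1$, which is valid because $|f|\le1$.

\subsection{The Hitting Number $\Psi$}\label{sec:hitting}

Kernel regression predicts $f(x)$ by a weighted sum $\ip qf$ with weights of both signs. The inequalities \eqref{eq:sandwich} do not survive such a sum. They do survive if $q$ is a probability vector. In that case, $\ip qf\approx f(x)$ implies that $\ip q{\Delta_r}$ is comparable to $\Delta(x)$, however irregular $f_r$ is. We therefore ask how many points are needed to predict with probability vectors.

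\begin{definition}
For finite $A\subseteq\X$, $\gamma\in(0,2]$ and $\theta\in(0,1]$, let $\F(A,\gamma)=\{g|_A:g\in\F,\ \osc_Ag\le\gamma\}$. A \emph{hitting measure} for $(A,\gamma,\theta)$ is a nonnegative measure $w$ on $A$ such that
\[
w\big(\{y\in A:g(y)\ge\textstyle\max_Ag-\theta\gamma\}\big)\ge1\quad\text{for all }g\in\F(A,\gamma).
\]
Let $\psi(A,\gamma,\theta)\ge1$ be the least total mass of such a measure. The \emph{hitting number} is $\Psi(\gamma,\theta)=\sup_A\psi(A,\gamma,\theta)$.
\end{definition}

This is a localized form of the fractional covering number and the maximin volume studied in bandit learnability \cite{chen,hanneke}. Rescaling $g$ shows that $\Psi$ is nonincreasing in $\gamma$. A duality argument, in the spirit of Donoho's \cite{donoho} for linear estimators, turns a hitting measure into a predictor.

\begin{lemma}\label{lem:positive}
Let $A$ be finite and let $\mathcal C\subset\R^A$ be compact, convex and symmetric. Suppose $w\ge0$ satisfies $w(\{g\ge\max_Ag-\eta\})\ge1$ for all $g\in\mathcal C$. Then for each $x\in A$ there is a probability vector $q_x\le w$ such that $|\ip{q_x}g-g(x)|\le\eta$ for all $g\in\mathcal C$.
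\end{lemma}

A generic covering argument bounds $\Psi$ by an exponential of the effective dimension of the kernel, which is too weak for our purposes. For the standard kernels, only the dimension of the domain enters the exponent.

\begin{prop}\label{prop:psi}
For the Mat\'ern and SE kernels,
\[
\Psi(\gamma,\theta)\le C\,\gamma^{-d/\nu}\,\theta^{-d/s}\log^C\frac{4}{\gamma\theta}.
\]
\end{prop}

The bound holds for every set $A$, whatever its shape. We need this because the sets produced by a discontinuous Borda function have no regularity.

\subsection{Optimization with Comparisons}\label{sec:algo}

Algorithm~\ref{alg:elim} works on a finite set $G\subseteq\X$. Let $x^\circ$ maximize $f$ on $G$, and let $\xi=\Delta(x^\circ)$ be the discretization error. Phase $j$ starts with a set $A_j$ on which $\Delta\le\gamma_j$. It estimates $\ip{q_x}{f_r}$ for all $x\in A_j$ from one common sample, and discards the points with low estimates.

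\begin{algorithm}[htb]
\caption{POS-ELIM}\label{alg:elim}
\begin{algorithmic}[1]
\Require Finite set $G$, constants $L_1,L_2$, confidence $\delta$
\State Set $A_0=G$ and $\theta=1/(32L)$
\For{$j=0,1,2,\dots$}
\State Set $\gamma_j=2^{1-j}$ and $\alpha_j=\gamma_j/(16L_1)$
\State Let $w$ be a hitting measure for $(A_j,\gamma_j,\theta)$ of least mass $\psi_j$
\State Obtain $(q_x)_{x\in A_j}$ from Lemma~\ref{lem:positive} with $\mathcal C=\F(A_j,\gamma_j)$ and $\eta=\theta\gamma_j$
\State Draw $n_j=\lceil3\psi_j\alpha_j^{-2}\log(8|G|/(\gamma_j\delta))\rceil$ independent points $x_i$ from $w/\psi_j$
\State Compare each $x_i$ with a fresh random point; set $z_i=1$ if $x_i$ wins and $z_i=0$ otherwise
\State Set $\hat u(x)=\frac{\psi_j}{n_j}\sum_i\frac{q_x(x_i)}{w(x_i)}z_i$ for $x\in A_j$
\State Set $A_{j+1}=\{x\in A_j:\hat u(x)\ge\max_{A_j}\hat u-3\alpha_j\}$
\EndFor
\end{algorithmic}
\end{algorithm}

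Call an index $j$ \emph{valid} if $j=0$ or $\zeta+\xi\le\theta\gamma_{j-1}$. The valid indices form an initial segment.

\begin{lemma}\label{lem:phases}
With probability at least $1-\delta$, the following hold for every valid $j$. First, $x^\circ\in A_j$ and $\Delta\le\gamma_j$ on $A_j$. Second, if $j\ge1$, the weights of phase $j-1$ satisfy $\ip{q_x}{\Delta_r}\le6\alpha_{j-1}$ for all $x\in A_j$.

On every run, $n_j\ge4^j$, and the phases with $\gamma_j>\gamma$ use at most
\[
Q(\gamma):=1400\,L_1^2\gamma^{-2}\,\Psi\Big(\gamma,\frac1{32L}\Big)\log\frac{8|G|}{\gamma\delta}
\]
comparisons in total.
\end{lemma}

\subsection{Theoretical Analysis}\label{sec:analysis}

We begin with unbiased comparisons, $\zeta=0$, and an arbitrary kernel on a finite set $\X$. Say that an algorithm \emph{succeeds} if, on every instance, it returns with probability at least $3/4$ a point with $\Delta_r(\hat x)<\epsilon/L_1$. Such a point has $\Delta(\hat x)<\epsilon$. Let $N(\epsilon)$ be the least number such that, for every $A\subseteq\X$, some algorithm succeeds on the domain $A$ with that many comparisons. The algorithm may compare any pairs in $A$.

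\begin{theorem}\label{thm:general}
Let $\epsilon\in(0,1/4]$. For every kernel,
\[
\frac{L_1^2}{64\,\epsilon^2}\,\Psi\Big(\epsilon,\frac1L\Big)\ \le\ N(\epsilon)\ \le\ \frac{CL_1^2}{\epsilon^2}\,\Psi\Big(\frac\epsilon8,\frac1{32L}\Big)\log\frac{|\X|}{\epsilon}.
\]
Here $C$ is an absolute constant, and the lower bound holds whenever $\Psi(\epsilon,1/L)\ge2$.
\end{theorem}

\textbf{Remark.} The two sides differ by a logarithmic factor and by constants in the arguments of $\Psi$. The lower bound is attained on some subdomain. In Theorem~\ref{thm:minimax}, the lower bounds hold on the whole cube.

\begin{proof}[Proof Sketch]
The upper bound follows from Lemma~\ref{lem:phases}. For the lower bound, take $f$ with oscillation at most $\epsilon$. Assumption~\ref{asm:borda} allows $\Delta_r=\min\{L_2\Delta,\epsilon/L_1\}$, which is constant outside $\{\Delta<\epsilon/L\}$. Only comparisons that touch this set carry information. By linear programming duality, $f$ can be randomized so that each point lies in this set with probability at most $1/\Psi(\epsilon,1/L)$.
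\end{proof}

Algorithm~\ref{alg:elim} uses only that $z_i\in[0,1]$ has mean $f_r(x_i)$. It therefore also applies to ordinary bandits with mean reward $f_r$.

\begin{corollary}\label{cor:cumulative}
Let $\kappa$ be Mat\'ern or SE, let $\X=[0,1]^d$, and let $\zeta=0$. On a suitable grid $G$, with probability at least $1-\delta$, the first $n$ points drawn by Algorithm~\ref{alg:elim} satisfy
\[
\frac1{L_2}\sum_{i\le n}\Delta_r(x_i)\le\sum_{i\le n}\Delta(x_i)=\tilde O\big((L_1^2L^{d/s})^a\,n^{1-a}\big).
\]
\end{corollary}

\textbf{Remark.} Gap-adjusted misspecification \cite{liu23,liu25} is the condition $|f-f_r|\le\rho\Delta_r$ with $\rho<1$. It gives $\max f=\max f_r$, and hence $(1-\rho)\Delta_r\le\Delta\le(1+\rho)\Delta_r$. So the corollary applies with $L_1=1+\rho$ and $L_2=1/(1-\rho)$. The exponent $1-a$ is optimal already for $\rho=0$ \cite{scarlett}.

\subsection{POS-ELIM with Direct Queries and Unknown $\zeta$}\label{sec:choice}

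When $\zeta$ is unknown, we cannot tell which of the sets $A_j$ still contain $x^\circ$. Algorithm~\ref{alg:choice} explores each of them with direct queries. It then moves from the smallest set to the largest, and changes its recommendation only when the direct queries show an improvement. The last two lines affect $S(\Lambda)$ only.

\begin{algorithm}[htb]
\caption{POS-ELIM with direct queries and unknown $\zeta$}\label{alg:choice}
\begin{algorithmic}[1]
\Require Finite set $G$, constants $L_1,L_2$, confidence $\delta$, budget $\Lambda$
\State Set $M=\lceil2\log_2n\rceil+2$, $m'=\lfloor m/(4M)\rfloor$ and $n'=\lfloor n/(4M^2)\rfloor$
\State Run as many full phases of Algorithm~\ref{alg:elim} as $n/4$ comparisons allow, giving $A_0\supseteq\dots\supseteq A_J$
\State Pick any $\hat x\in A_J$
\For{$j=J,J-1,\dots,0$}
\State Obtain $\hat f_j$ from Lemma~\ref{lem:direct} with $m'$ queries on $A_j$, and set $e_j=e(A_j,m',\delta/M)$
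\State Set $B_j=\{x\in A_j:\hat f_j(x)\ge\max_{A_j}\hat f_j-2e_j\}$ and $b_j=\min\{\gamma_j,4e_j\}$
\State If $\hat x\notin B_j$, replace $\hat x$ by a maximizer of $\hat f_j$ on $A_j$
\EndFor
\State For each $j\le J$ and $0\le i<M$, draw $n'$ points from a normalized least-mass hitting measure for $(B_j,b_j,2^{-i})$
\State Compare each of these points, and $\hat x$, with a random point; return $\hat x$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:choice}
Let the kernel be arbitrary. Let $\gamma\in(0,2]$ satisfy $Q(\gamma)\le n/4$, or let $\gamma=2$. Put $\bar\gamma=\max\{\gamma,32L(\zeta+\xi)\}$ and $\mathcal H=\{x:\Delta(x)\le\bar\gamma\}$. Algorithm~\ref{alg:choice} respects the budget, and with probability at least $1-2\delta$,
\[
S(\Lambda)\le R(\Lambda)\le\xi+\min\left\{\bar\gamma,\ C\sqrt{\frac{M(1+\Phi_m(\mathcal H))\log(2M|G|/\delta)}{m}}\right\}.
\]
\end{theorem}

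This is the type of guarantee sought in \cite{xu}: direct queries pay only for the information gain of a near-optimal region. For the standard kernels the algorithm is minimax optimal. Define
\[
\epsilon_*=\min\left\{1,\ \ m^{-a},\ \ L\zeta+\Big(\frac{L_1^2L^{d/s}}{n}\Big)^{a}\right\}.
\]

\begin{theorem}\label{thm:minimax}
Let $\kappa$ be Mat\'ern or SE, and let $\X=[0,1]^d$.
\begin{enumerate}
\item[(a)] On a suitable grid $G$, and without knowing $\zeta$, Algorithm~\ref{alg:choice} satisfies with probability at least $1-3\delta$
\[
R(\Lambda)=\tilde O(\epsilon_*),\qquad S(\Lambda)=\tilde O\big(\epsilon_*^{1-s/\nu}\,n^{-s/d}\big).
\]
\item[(b)] For all $L_1,L\ge1$ and $\zeta\ge0$, and every algorithm, even one that knows $\zeta$, there is an instance on which, with probability at least $1/2$,
\[
R(\Lambda)\ge c\,\epsilon_*,\qquad S(\Lambda)\ge c\,\epsilon_*^{1-s/\nu}\,n^{-s/d}.
\]
\end{enumerate}
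\end{theorem}

\textbf{Remarks.} 1. Up to logarithms, one direct query is worth $L_1^2L^{d/s}$ comparisons in the worst case. This holds down to accuracy $L\zeta$, below which direct queries are necessary. The distortion does not change the exponent $a$.

2. The regret $S$ is polynomially smaller than $R$. For $\zeta=0$ and constant $L_1,L_2$, its minimax rate is
\[
n^{-\nu/d}\quad(\nu\le2),\qquad n^{-a(1+4/d)}\quad(2\le\nu\le\infty).
\]
The first of these is the noise-free rate \cite{bull}. The same rates hold for $n$ direct queries without comparisons: take $J=0$ and visit the last batch of points by direct queries. Thus bounds of order $\sqrt{\Phi_n/n}$ are not optimal for this regret with any of these kernels.

\begin{proof}[Proof Sketch]
Proposition~\ref{prop:psi} gives $Q(\gamma)\lesssim L_1^2L^{d/s}\gamma^{-1/a}$ up to logarithms, and Theorem~\ref{thm:choice} then bounds $R$. On a set where $f$ oscillates by $\epsilon_*$, about $\epsilon_*^{-d/\nu}\theta^{-d/s}$ points suffice to visit one with gap $\theta\epsilon_*$. Equating this number with $n$ bounds $S$. For the lower bound we hide a peak of height about $\epsilon_*$ and width $h\approx\epsilon_*^{1/\nu}$. The comparisons reveal only its tip, which has radius about $hL^{-1/s}$.
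\end{proof}

\subsection{Comparison with COMP-GP-UCB}

For $f_c=f$, Theorem~2 of \cite{xu} states a simple regret of order $\Phi_n(\X)/\sqrt n$ for their algorithm COMP-GP-UCB under Assumption~\ref{asm:borda}. Theorem~\ref{thm:minimax} shows that, for Mat\'ern and SE kernels, a better rate is attainable under that assumption. For general kernels, the bound on the kernel norm of $f_r$ used in their proof cannot be dropped, whatever the algorithm.

\begin{theorem}\label{thm:counter}
For every $\rho\in(0,1/2]$ there is a continuous kernel on $[0,1]$ with $\Phi_n([0,1])=O(\log^4n)$ and the following property. For every $n\ge4$ and every algorithm that uses $n$ comparisons and no direct queries, there is an instance with $f_c=f$, $L_1=1+\rho$ and $L_2=1/(1-\rho)$ on which, with probability at least $1/2$,
\[
\min\{R(\Lambda),S(\Lambda)\}\ge\exp\big(-C\sqrt{\log n}\big).
\]
\end{theorem}

\section{Conclusion}

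Comparisons need neither a link function nor a smooth Borda function to match the direct-query exponent for Mat\'ern and SE kernels. It is enough that the Borda gaps are right up to a constant factor $L$. The price is $L^{d/\min\{\nu,2\}}$, and for general kernels the hitting number takes the place of the information gain. Our results concern query cost only, and we do not claim that least-mass hitting measures can be computed efficiently. The algorithm also needs bounds on $L_1$ and $L_2$, and we have not optimized its logarithmic factors, whose powers grow with $d$.

\appendix
\section{Proofs of the Upper Bounds}

\subsection{Proof of Lemma~\ref{lem:positive}}

The probability vectors $q\le w$ form a compact convex set. Given $g\in\mathcal C$, restrict $w$ to $\{g\ge\max_Ag-\eta\}$ and divide by its mass, which is at least one. This gives a probability vector $q\le w$ with $g(x)-\ip qg\le\eta$. The expression $g(x)-\ip qg$ is affine in each of $g$ and $q$. By the minimax theorem, a single $q_x\le w$ satisfies $g(x)-\ip{q_x}g\le\eta$ for all $g\in\mathcal C$. Replacing $g$ by $-g$ gives the other inequality. \qed

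\subsection{Proof of Proposition~\ref{prop:psi}}\label{app:psi}

We first treat polynomials. Bloom et al.~\cite{bloom} build norming sets by applying Fekete points to powers of a polynomial. We use a Chebyshev polynomial in place of the power, which gives the exponent $d/2$. For boxes, this exponent appears in \cite{piazzon}.

\begin{lemma}\label{lem:poly}
Let $A\subset\R^d$ be finite and nonempty, $k\ge1$ and $t\in(0,1/2]$. There is $Y\subseteq A$ with $|Y|\le(Ckt^{-1/2}\log(2k/t))^d$ such that every polynomial $P$ of degree at most $k$ satisfies
\[
\max_AP-\max_YP\le t\osc_AP.
\]
Moreover, each $x\in A$ has a probability vector $q$ on $Y$ with $|\ip qP-P(x)|\le t\osc_AP$ for all such $P$.
\end{lemma}

\begin{proof}
Take $p=\lceil Ct^{-1/2}\log(2k/t)\rceil$, with $C$ large enough in terms of $d$ that $\frac12e^{p\sqrt t}\ge(kp+1)^d$. Let $V$ be the space of restrictions to $A$ of polynomials of degree at most $kp$. Its dimension $D$ is at most $(kp+1)^d$. Fix a basis of $V$, and choose a set $Y$ of $D$ points of $A$ that maximizes the absolute determinant of the evaluation matrix. By Cramer's rule, the Lagrange basis functions of $Y$ are bounded by one on $A$. Hence
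\begin{equation}\label{eq:fekete}
\max_A|v|\le D\max_Y|v|\qquad(v\in V).
\end{equation}

If $P$ is constant on $Y$, then \eqref{eq:fekete} shows that it is constant on $A$. Otherwise, shift and scale $P$ so that $\min_YP=-1$ and $\max_YP=1$. Let $T_p$ be the Chebyshev polynomial of degree $p$. Then $T_p\circ P\in V$ is bounded by one on $Y$. If $P(x)>1+2t$ for some $x\in A$, then
\[
T_p(P(x))>T_p(1+2t)\ge\tfrac12(1+2\sqrt t)^p\ge\tfrac12e^{p\sqrt t}\ge D,
\]
where we used $T_p(y)\ge\frac12(y+\sqrt{y^2-1})^p$ for $y\ge1$. This contradicts \eqref{eq:fekete}. So $\max_AP-\max_YP\le2t\le t\osc_AP$.

For the last claim, apply Lemma~\ref{lem:positive} with $w$ the counting measure on $Y$ and $\mathcal C=\{P|_A:\deg P\le k,\ P(x)=0,\ \osc_AP\le1\}$.
\end{proof}

Both kernels have the form $\kappa(x,y)=\int e^{i\omega\cdot(x-y)}\mu(d\omega)$. The probability measure $\mu$ is Gaussian for SE, and has density comparable to $(1+|\omega|)^{-2\nu-d}$ for Mat\'ern. Every $g\in\F$ can be written as
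\[
g(y)=\int e^{i\omega\cdot y}\,\tilde g(\omega)\,\mu(d\omega),\qquad\int|\tilde g|^2d\mu\le1,\qquad\tilde g(-\omega)=\overline{\tilde g(\omega)}.
\]
Fix a finite set $A\subseteq\X$, and consider $g\in\F$ with $\osc_Ag\le\gamma$. The sets and weights below do not depend on $g$.

\textbf{The SE kernel.} Let $P$ be the Taylor polynomial of $g$ of degree $k$ at the origin. By Cauchy--Schwarz, on $[0,1]^d$,
\begin{equation}\label{eq:setaylor}
|g-P|\le\frac{d^{(k+1)/2}}{(k+1)!}\Big(\int|\omega|^{2k+2}d\mu\Big)^{1/2}\le\frac{C^{k+1}}{\sqrt{(k+1)!}}.
\end{equation}
This is at most $\theta\gamma/8$ for some $k=O(\log(4/(\gamma\theta)))$, and then $\osc_AP\le5\gamma/4$. Take $Y$ from Lemma~\ref{lem:poly} with $t=\theta/2$. Then $\max_Ag-\max_Yg\le\theta\gamma/4+5\theta\gamma/8\le\theta\gamma$. So the counting measure on $Y$ is a hitting measure, and it has the claimed mass.

\textbf{The Mat\'ern kernel.} Let $h=1/\lceil\gamma^{-1/\nu}\rceil$, so that $h^\nu\le\gamma$. Partition $[0,1]^d$ into $h^{-d}\le C\gamma^{-d/\nu}$ cells of side $h$. Apply Lemma~\ref{lem:poly} to each nonempty intersection $A'$ of $A$ with a cell, using $k=\lceil\nu\rceil+1\ge2$ and a value $t$ chosen below. Fix $x\in A'$ and its probability vector $q$.

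As in Korovkin's argument \cite{korovkin}, we first test $q$ on polynomials of degree one and two. This gives
\begin{equation}\label{eq:moments}
\Big|\sum_yq(y)\,\omega\cdot(y-x)\Big|\le t\sqrt d\,h|\omega|,\qquad\sum_yq(y)|y-x|^2\le tdh^2.
\end{equation}
Write $g=g_0+g_1$, where $g_0$ contains the frequencies $|\omega|\le1/h$. Let $P$ be the Taylor polynomial of $g_0$ of degree $k$ at $x$. We have $\mu(|\omega|>1/h)\le Ch^{2\nu}$ and $\int_{|\omega|\le1/h}|\omega|^{2k+2}d\mu\le Ch^{2\nu-2k-2}$. So for $y$ in the cell, Cauchy--Schwarz gives
\begin{equation}\label{eq:split}
|g_1(y)|\le Ch^\nu,\qquad|g_0(y)-P(y)|\le Ch^\nu\Big(\frac{|y-x|}h\Big)^{k+1}\le Ch^{\nu}\frac{|y-x|^2}{h^2}.
\end{equation}
It follows that $\osc_{A'}P\le\osc_{A'}g+Ch^\nu\le C\gamma$. Lemma~\ref{lem:poly}, \eqref{eq:moments} and \eqref{eq:split} now give
\[
|\ip q{g_0}-g_0(x)|\le t\osc_{A'}P+\ip q{|g_0-P|}\le C\gamma t.
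\]

For the high frequencies, combine \eqref{eq:moments} with $|e^{iv}-1-iv|\le v^2/2$. For $|\omega|>1/h$ this yields
\[
\Big|\sum_yq(y)e^{i\omega\cdot(y-x)}-1\Big|\le C\min\{1,\ th^2|\omega|^2\}.
\]
By Cauchy--Schwarz and the substitution $v=h|\omega|$,
\[
|\ip q{g_1}-g_1(x)|^2\le Ch^{2\nu}\int_1^\infty\min\{1,t^2v^4\}\,v^{-2\nu-1}dv\le C\gamma^2t^s\log(1/t).
\]
For the last step, split the integral at $v=t^{-1/2}$. Below this point the integrand is at most $t^s/v$, and the rest of the integral equals $t^\nu/(2\nu)$.

Altogether, $|\ip qg-g(x)|\le C\gamma t^{s/2}\sqrt{\log(1/t)}$. This is at most $\theta\gamma$ for $t=(c\theta/\log(2/\theta))^{2/s}$ with $c$ small. If $x$ maximizes $g$ on $A$, some point in the support of $q$ therefore has value at least $\max_Ag-\theta\gamma$. So the counting measure on the union of the sets $Y$ is a hitting measure. Its mass is at most
\[
C\gamma^{-d/\nu}\big(t^{-1/2}\log(1/t)\big)^d\le C\gamma^{-d/\nu}\theta^{-d/s}\log^{d+d/s}(2/\theta).
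\]
This proves the proposition. \qed

\textbf{The information gain.} The same estimates give the familiar bound (compare \cite{srinivas,vakiligain})
\begin{equation}\label{eq:gain}
\Phi_m([0,1]^d)\le Cm^{1-2a}\log^C(2m).
\end{equation}
We include the argument so that all $\nu>0$ are covered. Suppose every $\kappa(\cdot,y)$ is within RKHS distance $\eta$ of a fixed subspace of dimension $D$. Projecting onto it splits a kernel matrix into positive semidefinite parts $K_0+K_1$, with $\operatorname{rank}K_0\le D$ and $\operatorname{tr}K_1\le m\eta^2$. Since $\log\det(I+K_0+K_1)\le\log\det(I+K_0)+\operatorname{tr}K_1$, we get
\begin{equation}\label{eq:gaingeneral}
2\Phi_m\le D\log(1+m)+m\eta^2.
\end{equation}
The coefficients of the polynomials $P$ above are bounded linear functionals of $g$. For Mat\'ern, \eqref{eq:split} with one base point per cell therefore gives $D=Ch^{-d}$ and $\eta=Ch^\nu$, and we take $1/h=\lceil m^{1/(2\nu+d)}\rceil$. For SE, we use \eqref{eq:setaylor} with $k=O(\log(2m))$.

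\subsection{Proof of Lemma~\ref{lem:phases}}

Condition on the past at the start of phase $j$. For $x\in A_j$, the variables $\psi_jq_x(x_i)z_i/w(x_i)$ are independent and lie in $[0,\psi_j]$, because $q_x\le w$. Their mean is $\ip{q_x}{f_r}\le1$, so their variance is at most $\psi_j$. Since $\alpha_j\le1$, Bernstein's inequality gives
\[
\Pr\big[|\hat u(x)-\ip{q_x}{f_r}|>\alpha_j\big]\le2\exp\Big(-\frac{n_j\alpha_j^2}{3\psi_j}\Big)\le\frac{\delta}{2^{j+1}|G|}.
\]
With probability at least $1-\delta$, none of these events occurs for any $j$ and $x$. Assume this.

The claim holds for $j=0$, because $|f|\le1$. Suppose it holds for $j$, and that $j+1$ is valid. Then $f|_{A_j}\in\F(A_j,\gamma_j)$, so $|\ip{q_x}\Delta-\Delta(x)|\le\theta\gamma_j$ for all $x\in A_j$. Since $q_{x^\circ}$ is a probability vector, \eqref{eq:sandwich} gives
\[
\ip{q_{x^\circ}}{\Delta_r}\le L_2(\xi+\theta\gamma_j+\zeta)\le2L_2\theta\gamma_j=\alpha_j.
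\]
Write $f_r^*=\max f_r$. Then $\hat u(x^\circ)\ge f_r^*-2\alpha_j$, while $\max\hat u\le f_r^*+\alpha_j$. So $x^\circ\in A_{j+1}$.

Every $x\in A_{j+1}$ has $\hat u(x)\ge\hat u(x^\circ)-3\alpha_j\ge f_r^*-5\alpha_j$, and hence $\ip{q_x}{\Delta_r}\le6\alpha_j$. By \eqref{eq:sandwich} again,
\[
\Delta(x)\le\ip{q_x}\Delta+\theta\gamma_j\le6L_1\alpha_j+\zeta+\theta\gamma_j\le\tfrac38\gamma_j+\tfrac1{16}\gamma_j\le\gamma_{j+1}.
\]
This completes the induction.

Finally, $n_j\ge\alpha_j^{-2}\ge4^j$. If $\gamma_j>\gamma$, monotonicity of $\Psi$ gives $n_j\le1024L_1^2\gamma_j^{-2}\Psi(\gamma,\theta)\log(8|G|/(\gamma\delta))$. The sum of $\gamma_j^{-2}$ over these phases is at most $\frac43\gamma^{-2}$. \qed

\subsection{Proof of the Upper Bound in Theorem~\ref{thm:general}}

On the domain $A$, run Algorithm~\ref{alg:elim} with $G=A$ and $\delta=1/8$. All indices are valid, since $\zeta=\xi=0$. Stop after the phase $j$ with $\gamma_j\in(\epsilon/8,\epsilon/4]$. This takes at most $Q(\epsilon/8)$ comparisons. Pick any $x\in A_{j+1}$ and return a sample $\hat x$ from $q_x$. On the event of Lemma~\ref{lem:phases}, the conditional mean of $\Delta_r(\hat x)$ is at most $6\alpha_j\le3\epsilon/(32L_1)$. By Markov's inequality, the failure probability is at most $1/8+3/32<1/4$. \qed

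\subsection{Proof of Corollary~\ref{cor:cumulative}}\label{app:cumulative}

For $g\in\F$ and $\beta=\min\{\nu,1\}/2$, we have $|g(x)-g(y)|^2\le\int|e^{i\omega\cdot(x-y)}-1|^2d\mu\le C|x-y|^{2\beta}$. So there is a uniform grid $G$ with
\begin{equation}\label{eq:grid}
\xi\le\frac1{32Ln^3},\qquad\log|G|\le C\log(nL).
\end{equation}
A phase $j\ge1$ that starts within $n$ rounds has $4^{j-1}\le n$. Hence $\gamma_j\ge n^{-1/2}$, the index $j$ is valid, and there are $O(\log n)$ such phases. By Proposition~\ref{prop:psi}, $n_j\le W\gamma_j^{-1/a}$ with $W=\tilde O(L_1^2L^{d/s})$, because $2+d/\nu=1/a$. On the event of Lemma~\ref{lem:phases}, phase $j$ adds at most
\[
\gamma_j\min\{n_j,n\}\le\gamma_jn_j^an^{1-a}\le W^an^{1-a}
\]
to $\sum_i\Delta(x_i)$. The first inequality of the corollary is \eqref{eq:sandwich}. \qed

\subsection{Proof of Theorem~\ref{thm:choice}}\label{app:choice}

Since $n_j\ge4^j$, we have $J\le1+\log_4n$, and so $J+1\le M$. The algorithm makes at most $n/4+n/4+1\le3n/4$ comparisons and at most $m/4$ direct queries, which is within the budget. It queries $\hat x$, so $S\le R$.

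With probability at least $1-2\delta$, the event of Lemma~\ref{lem:phases} holds and $\max_{A_j}|\hat f_j-f|\le e_j$ for all $j\le J$. Assume this. Let $j_*$ be the largest valid index that is at most $J$. If $j_*=J$, then $\gamma_{j_*}\le\gamma$, because all phases with $\gamma_j>\gamma$ were completed. Otherwise $j_*+1$ is not valid, and $\gamma_{j_*}<32L(\zeta+\xi)$. In both cases $\gamma_{j_*}\le\bar\gamma$, so $x^\circ\in A_{j_*}\subseteq\mathcal H$.

Since $x^\circ$ maximizes $f$ on $A_{j_*}$, it belongs to $B_{j_*}$. Every $x\in B_{j_*}$ has $f(x)\ge f(x^\circ)-4e_{j_*}$. Therefore
\begin{equation}\label{eq:final}
x^\circ\in B_{j_*},\qquad\osc_{B_{j_*}}f\le b_{j_*}.
\end{equation}
The sets $A_j$ are nested, so $\hat x\in A_j$ when step $j$ begins. A replacement at that step raises $\hat f_j(\hat x)$ by more than $2e_j$, and so it raises $f(\hat x)$. After step $j_*$ we have $\hat x\in B_{j_*}$. Hence $R\le\xi+b_{j_*}$.

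It remains to bound $e_{j_*}$. Either $m'\ge m/(8M)$ and $m'\ge1$, or $m<4M$ and $e_{j_*}=1$. In both cases $4e_{j_*}$ is at most the second term of the stated minimum. So $b_{j_*}$ is at most that minimum. \qed

\subsection{Proof of Theorem~\ref{thm:minimax}(a)}

Use the grid \eqref{eq:grid}. We have $\epsilon_*\ge n^{-a}\ge n^{-1/2}$, so both claimed rates are at least $n^{-5/2}$. Thus $\xi$ and $32L\xi$ are negligible.

Let $\Gamma=C\log^C(nL/\delta)$ with $C$ large, and set $\gamma=\min\{2,(\Gamma L_1^2L^{d/s}/n)^a\}\ge n^{-1/2}$. By Proposition~\ref{prop:psi}, either $\gamma=2$ or $Q(\gamma)\le n/4$. Write $b=b_{j_*}$. Section~\ref{app:choice} and \eqref{eq:gain} give $b=\tilde O(\epsilon_*)$ and $R\le\xi+b$. This proves the first bound.

For the second, note that $\gamma_J\ge n^{-1/2}$ and $e_j\ge n^{-1/2}$, so $b\in[n^{-1/2},2]$. For $\vartheta\in[n^{-2},1]$, Proposition~\ref{prop:psi} gives $\Psi(b,\vartheta)\le\Gamma b^{-d/\nu}\vartheta^{-d/s}$. In particular $\Gamma b^{-d/\nu}\ge1$. Set
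\[
\vartheta_0=\Big(\frac{8M^2\,\Gamma b^{-d/\nu}\log(1/\delta)}{n}\Big)^{s/d}\ge n^{-2}.
\]
If $\vartheta_0\ge1$, then $S\le R\le\xi+\vartheta_0b$. Otherwise $n\ge8M^2$, and there is $0\le i<M$ with $\vartheta_0\le2^{-i}<2\vartheta_0$. For this $i$,
\[
n'\ge n/(8M^2)\ge\Psi(b,2^{-i})\log(1/\delta).
\]
By \eqref{eq:final}, each point drawn for $(B_{j_*},b,2^{-i})$ has gap at most $\xi+2^{-i}b$ with probability at least $1/\Psi(b,2^{-i})$. With probability at least $1-\delta$, one of the $n'$ points does. In both cases
\[
S\le\xi+2\vartheta_0b=\tilde O\big(b^{1-s/\nu}n^{-s/d}\big).
\]
Since $1-s/\nu\ge0$ and $b=\tilde O(\epsilon_*)$, the claim follows. \qed

\section{Proofs of the Lower Bounds}

Every instance below uses comparisons of the form
\begin{equation}\label{eq:linear}
\Pr[x\succ x']=\tfrac12+u(x)-u(x'),\qquad u:\X\to[0,\tfrac12].
\end{equation}
Then $f_r-u$ is constant, so $\Delta_r=\max u-u$. Direct queries have standard Gaussian noise.

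Draw a random instance $(f,u)$ with $u\le1/4$, and run an algorithm that makes at most $n$ comparisons and $m$ direct queries. Let $\mathbb P$ be the joint law of the instance and the transcript. Let $\mathbb P_0$ be the joint law when all answers are replaced by fair coins and pure noise. Under $\mathbb P_0$, the transcript is independent of the instance.

For $|v|\le1/4$, the Kullback--Leibler divergence of Bernoulli$(\frac12)$ from Bernoulli$(\frac12+v)$ is $-\frac12\log(1-4v^2)\le4v^2$. Also $(u(x)-u(x'))^2\le u(x)^2+u(x')^2$. The chain rule and Pinsker's inequality therefore give
\begin{equation}\label{eq:kl}
2\,\mathrm{TV}(\mathbb P_0,\mathbb P)^2\le\mathrm{KL}(\mathbb P_0\|\mathbb P)\le8n\sup_x\E\,u(x)^2+\frac m2\sup_x\E f(x)^2.
\end{equation}

\subsection{Proof of the Lower Bound in Theorem~\ref{thm:general}}

Choose $A$ with $\psi:=\psi(A,\epsilon,1/L)=\Psi(\epsilon,1/L)$, and pose the problem on $A$. The number $\psi$ is the value of a covering linear program with finitely many distinct constraints. A normalized dual solution gives a random $f\in\F(A,\epsilon)$ such that $\Pr[\Delta(x)\le\epsilon/L]\le1/\psi$ for every $x\in A$.

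Take $f_c=f$ and $u=(\epsilon/L_1-L_2\Delta)_+\le1/4$. Then $\Delta_r=\min\{L_2\Delta,\epsilon/L_1\}$. Assumption~\ref{asm:borda} holds, because $\Delta\le\epsilon$ and $L\ge1$.

The output has $\Delta_r(\hat x)<\epsilon/L_1$ exactly when $\Delta(\hat x)<\epsilon/L$. Under $\mathbb P_0$ this has probability at most $1/\psi\le1/2$. A successful algorithm therefore has $\mathrm{TV}(\mathbb P_0,\mathbb P)\ge1/4$. Since $\E\,u(x)^2\le\epsilon^2/(L_1^2\psi)$, inequality \eqref{eq:kl} with $m=0$ gives $n\ge L_1^2\psi/(64\epsilon^2)$. \qed

\subsection{Proof of Theorem~\ref{thm:minimax}(b)}

Let $\gamma=c_1\epsilon_*$, where $c_1\le1/4$ is chosen below. Let $h=\gamma^{1/\nu}$, so that $h=1$ for SE and $\gamma^2h^d=\gamma^{1/a}$ in all cases.

\textbf{The target.} We hide a bump as in \cite{bull,scarlett}, and sharpen it at three scales. We claim that there is a constant $c_0>0$ such that, for any $t_1,t_2,t_3\in(0,1]$ and $z\in\X$, some $f=f_z\in\F$ satisfies the following on $\X$:
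\begin{enumerate}
\item[(i)] $0\le f\le f(z)\le\gamma$;
\item[(ii)] $f(x)=0$ if $|x-z|>\sqrt d\,h$;
\item[(iii)] $\Delta(x)\ge c_0\gamma t_i^s$ if $|x-z|\ge t_ih$, for $i=1,2,3$.
\end{enumerate}
For SE, take $f_z=\gamma\kappa(\cdot,z)$. Then (ii) is vacuous, and (iii) holds because $1-\kappa(x,z)\ge c|x-z|^2$ on $\X$.

For Mat\'ern, let $\varphi(v)=\exp(1-1/(1-|v|^2))$ for $|v|<1$, and $\varphi(v)=0$ otherwise. This function is smooth, with $\varphi(0)=1$ and $0\le\varphi(v)\le(1-|v|^2)_+$. For $\varrho\le1$, the squared RKHS norm of $\varrho^\nu\varphi((\cdot-z)/\varrho)$ is at most
\[
C\varrho^{2\nu+d}\int|\hat\varphi(\omega)|^2(1+|\omega|/\varrho)^{2\nu+d}d\omega\le C.
\]
With $t_0=1$ and $c_0\le1/4$ small enough, the function
\[
f_z(x)=c_0\sum_{i=0}^3(t_ih)^\nu\varphi\Big(\frac{x-z}{t_ih}\Big)
\]
therefore lies in $\F$ and satisfies (i) and (ii). Every term is largest at $z$. If $|x-z|\ge t_ih$, then term $0$ has dropped by at least $c_0\gamma t_i^2$, and term $i$ has dropped by $c_0\gamma t_i^\nu$. This gives (iii).

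Draw $z$ uniformly from $\X$, and set
\[
t_1=\min\{1,(c_0L)^{-1/s}\},\qquad t_2=\tfrac1{16},\qquad t_3=\min\{1,\ n^{-1/d}/(32h)\}.
\]
By (i) and (ii), $m\,\E f(x)^2\le Cm\gamma^{1/a}\le Cc_1^{1/a}$ for every $x$.

\textbf{The comparisons.} By the definition of $\epsilon_*$, at least one of the following cases holds.

\emph{Case 1: $\gamma\le L\zeta$.} Let $\Delta_c(z)=0$, let $\Delta_c=\max\{\Delta,\gamma/L\}$ elsewhere, and let $f_c=-\Delta_c$. Assumption~\ref{asm:bias} holds because $\gamma/L\le\zeta$. Let $u(z)=\gamma/L_1$ and $u=0$ elsewhere. Away from $z$ we have $\Delta_c\in[\gamma/L,\gamma]$ and $\Delta_r=\gamma/L_1$, so Assumption~\ref{asm:borda} holds. Here $\E\,u(x)^2=0$ for every $x$.

\emph{Case 2: $\gamma\le2c_1(L_1^2L^{d/s}/n)^a$.} Let $f_c=f$ and $u=(f(z)/L_1-L_2\Delta)_+$. Then $\Delta_r=\min\{L_2\Delta,f(z)/L_1\}$. Assumption~\ref{asm:borda} holds because $\Delta\le f(z)$. If $u(x)>0$, then $\Delta(x)<f(z)/L$. This forces $|x-z|\le CL^{-1/s}h$, by (iii) when $c_0L\ge1$ and by (ii) when $c_0L<1$. Hence
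\[
n\,\E\,u(x)^2\le Cn\,\gamma^{1/a}L_1^{-2}L^{-d/s}\le Cc_1^{1/a}.
\]

In both cases, \eqref{eq:kl} gives $\mathrm{TV}(\mathbb P_0,\mathbb P)\le1/4$ once $c_1$ is small enough.

\textbf{The regrets.} Under $\mathbb P_0$, the point $z$ is independent of the transcript. So $|\hat x-z|<t_2h$ has probability at most $(2t_2)^d\le1/8$. At most $2n$ points are queried, and the probability that one of them lies within $t_3h$ of $z$ is at most $2n(2t_3h)^d\le1/8$. Under $\mathbb P$, neither event occurs with probability at least $1/2$, and the same is then true for some fixed $z$. In that case (iii) gives
\[
R\ge c_0\gamma t_2^s\ge c\,\epsilon_*,\qquad S\ge c_0\gamma t_3^s.
\]
Finally, $\epsilon_*\ge n^{-a}$ implies $h\ge cn^{-1/d}$, so $t_3\ge cn^{-1/d}/h$. Therefore $S\ge c\gamma h^{-s}n^{-s/d}\ge c\,\epsilon_*^{1-s/\nu}n^{-s/d}$. \qed

\subsection{Proof of Theorem~\ref{thm:counter}}

We use nearly orthogonal features, as in \cite{du,lattimore}, at a sequence of scales. For $j\ge1$, let $K_j=\lfloor e^{\rho^2j^2/4}\rfloor$. There are $K_j$ unit vectors $v_{j,i}\in\R^{j^2}$ whose pairwise inner products lie in $[-\rho,\rho]$. Indeed, for independent uniform vectors in $\{\pm1/j\}^{j^2}$, Hoeffding's inequality bounds the failure probability by $2\binom{K_j}2e^{-\rho^2j^2/2}<1$.

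Place these families in mutually orthogonal subspaces of $\ell_2$. Divide $[2^{-j},2^{1-j}]$ into $K_j$ equal intervals, and let $U_{j,i}$ be their interiors. Let $\tau_{j,i}$ be the tent function of height one that vanishes outside $U_{j,i}$. Define
\[
\phi(x)=\sum_{j,i}2^{-j}\tau_{j,i}(x)\,v_{j,i},\qquad\kappa(x,y)=\ip{\phi(x)}{\phi(y)}.
\]
The map $\phi$ is continuous on $[0,1]$, and $\|\phi\|\le1$. The first $J=\lceil\log_2n\rceil$ families span a space of dimension at most $J^3$, and every $\phi(x)$ is within $1/n$ of that space. So \eqref{eq:gaingeneral} gives $\Phi_n=O(\log^4n)$.

Let $j$ be the smallest index with $K_j\ge4n+2$, so that $j\le C\sqrt{\log n}$. Draw $i$ uniformly from $\{1,\dots,K_j\}$. Take $f=f_c=\ip{v_{j,i}}{\phi(\cdot)}\in\F$, and use \eqref{eq:linear} with $u=2^{-j}\tau_{j,i}$. On $U_{j,i}$ we have $\Delta_r=\Delta$. Elsewhere $\Delta_r=2^{-j}$ and $(1-\rho)2^{-j}\le\Delta\le(1+\rho)2^{-j}$. So Assumption~\ref{asm:borda} holds with the stated constants.

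Until the algorithm queries a point of $U_{j,i}$, all answers are fair coins. In a run with fair coins, the queried points and the recommendation meet at most $2n+1\le K_j/2$ of the intervals. So with probability at least $1/2$ they all miss $U_{j,i}$, and the same is true for some fixed $i$. On this event, both $R$ and $S$ are at least $(1-\rho)2^{-j}\ge\exp(-C\sqrt{\log n})$. \qed

\end{document}
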